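# A SHORT MULTIPLIER-FREE PROOF OF THE CONVERGENCE CRITERION FOR THE EXTENDED NEWTON METHOD IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-local convergence theorem of Wang, Hu, Yu, Li and Yang [SIAM J. Optim., 29 (2019), pp. 2388–2421] for the extended Newton method. The assumptions are theirs: the Hessians are positive definite at the initial point and satisfy an $L$-average Lipschitz condition, and the first step is suitably small. The proof rests on a directional optimality condition and the trapezoid inequality. All the original error estimates are recovered. When the convergence criterion is strict, the quadratic estimate is shown to hold from the first iteration. Local Pareto optimality of the limit is proved when the limit lies in the domain and is not in one extremal position, which the strict criterion rules out. An example shows that neither proviso can be dropped. The companion results on line search and on the convergence radius follow as corollaries.

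**Key words.** Multiobjective optimization; Pareto optimum; Newton method; majorizing function; $L$-average Lipschitz condition

**AMS subject classifications.** Primary, 90C29, 90C30; Secondary, 65K05

## 1. Introduction.

Consider the problem

$$\min_{x\in U}F(x),\tag{1.1}$$

where $U\subseteq\mathbb R^l$ is open and $F=(F_1,\dots,F_m)^T\in C^2(U,\mathbb R^m)$. Fliege, Graña Drummond and Svaiter [3] extended the Newton method to (1.1) by means of the subproblem

$$\min_{s\in\mathbb R^l}\ \max_{j=1,\dots,m}\ \nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s.\tag{1.2}$$

If every $\nabla^2F_j(x)$ is positive definite, then (1.2) is strongly convex. Its unique minimizer is denoted by $s(x)$ and its minimal value by $\theta(x)$. With unit steps, the method reads as follows.

**Algorithm 1.1.** *Choose $x_0\in U$, and set $x_{n+1}:=x_n+s(x_n)$ for $n=0,1,\dots$.*

For nonlinear equations, convergence of the Newton method can be certified near the initial point by Kantorovich's theorem [4], or more generally by X. H. Wang's theorem under the $L$-average Lipschitz condition [7]. Wang, Hu, Yu, Li and Yang [6] carried the latter over to Algorithm 1.1. Their main result is [6, Theorem 3.4], on which their other convergence theorems are built.

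The purpose of this paper is to simplify the proof of that theorem. The original proof, which is the only one we know, follows weighted sums of the objectives, with weights given by the KKT multipliers of (1.2). It also needs a perturbation lemma for inverse matrices, estimates of $\theta$ and the continuity of $\theta$, a characterization of local Pareto optima from [3], two lemmas from [7], and an asymptotic study of the majorizing sequence. We replace all of this by two elementary facts, both proved below.

- At the minimizer of (1.2), no direction decreases all the active quadratic models to first order (Lemma 2.1). Used with three different directions, this gives a descent inequality, the bound on the next step, and the optimality of the limit. No multiplier or weighted sum is needed.
- The trapezoid rule underestimates the integral of a concave function (Lemma 2.2). This gives the convergence of the majorizing sequence and a bound on the constant in the quadratic estimate. Under the strict criterion, that estimate holds for every $n\ge0$, whereas [6] obtains it beyond an unspecified index.

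The induction may start at any point of the majorizing function's range $[0,r)$, where $r$ is its first zero. For this reason the radius of the convergence ball requires no change of center and no second majorizing function.

One assertion of [6, Theorem 3.4] has to be corrected. Under the hypotheses stated there, the limit can lie outside $U$. When the criterion holds with equality, the limit can also lie in $U$ without being a local Pareto optimum (Example 3.1). We prove that a limit in $U$ is always a Pareto optimum on the part of the closed majorizing ball lying in $U$. It is a local Pareto optimum unless the criterion holds with equality and the limit lies on the boundary of that ball. All other assertions are proved as stated in [6], for the nondegenerate data described in Remark 3.1.

Several ingredients are borrowed. The squaring of step ratios in (3.8), and its combination with the triangle inequality, come from [6] and build on [7]. Bounding the derivative of a majorant by a chord, and working with invariant sets indexed by the majorant's variable, are ideas of Ferreira and Svaiter [1, 2]. Here the chord bound also controls the denominator of the quadratic estimate. Lemma 2.1(i) is the classical optimality condition for minimax problems (see [5]), and the bound on $\theta$ in Lemma 2.1(ii) is derived with multipliers in [3]. Related one-step estimates for a regularized method, also with multipliers, appear in [8, Lemma 3.4]. None of these results is assumed in our proofs.

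Section 2 contains the two lemmas. Section 3 proves the convergence criterion, and Section 4 applies it to line search and to the convergence radius.

## 2. Notation and preliminary results.

Norms are Euclidean or spectral. Open and closed balls are written $\mathbf B(z,\rho)$ and $\mathbf B[z,\rho]$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite, and the index $j$ runs over $1,\dots,m$.

### 2.1. Preliminary results about multiobjective optimization.

A point $\bar x\in V\subseteq U$ is a *Pareto optimum on $V$* if no $y\in V$ satisfies $F(y)\le F(\bar x)$ componentwise and $F(y)\ne F(\bar x)$. It is a *local Pareto optimum* if this holds for some neighborhood $V$ of $\bar x$. It is *critical* if $\max_j\nabla F_j(\bar x)^Tv\ge0$ for all $v\in\mathbb R^l$.

**Lemma 2.1.** *Let $x\in U$ and $\mu>0$ satisfy $\nabla^2F_j(x)\succeq\mu I$ for all $j$, and let $s:=s(x)$. Then:*

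(i) $\max_j\big(\nabla F_j(x)+\nabla^2F_j(x)s\big)^Tv\ge0$ *for all $v\in\mathbb R^l$;*

(ii) $\theta(x)\le-\frac\mu2\|s\|^2$ *and* $\max_j\nabla F_j(x)^Ts\le-\mu\|s\|^2$.

*Proof.* Write $g_j:=\nabla F_j(x)$ and $H_j:=\nabla^2F_j(x)$. Call $k$ active if $g_k^Ts+\frac12s^TH_ks=\theta(x)$. For every $v$, some active $k$ satisfies $(g_k+H_ks)^Tv\ge0$, since otherwise a small move from $s$ along $v$ would lower the maximum in (1.2). This proves (i). The choice $v=-s$ gives an active $k$ with

$$\theta(x)=(g_k+H_ks)^Ts-\tfrac12s^TH_ks\le-\tfrac\mu2\|s\|^2.$$

Hence $g_j^Ts\le\theta(x)-\frac12s^TH_js\le-\mu\|s\|^2$ for every $j$. □

### 2.2. Preliminary results about the majorizing function.

Let $L:[0,R)\to\mathbb R_+$ be nondecreasing, integrable, and positive on $(0,R)$. As in [6], let $a>0$ satisfy $\frac1R\int_0^RL(u)(R-u)\,du>\frac1a$. Then $a\int_0^RL(u)\,du>1$, so we can define $r_a\in(0,R)$ and $b_a$ by

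$$a\int_0^{r_a}L(u)\,du=1,\qquad b_a:=a\int_0^{r_a}L(u)u\,du.$$

For $0<\beta\le b_a$, put

$$h(t):=\beta-t+a\int_0^tL(u)(t-u)\,du,\qquad p(t):=-h'(t)=1-a\int_0^tL(u)\,du.$$

The function $p$ is concave and strictly decreasing, with $p(0)=1$ and $p(r_a)=0$. Also, $h(0)=\beta>0$ and $h(r_a)=\beta-b_a\le0$. Thus $h$ has exactly one zero $r$ in $(0,r_a]$, called $r_a^*$ in [6], and

$$\beta<b_a\iff r<r_a\iff p(r)>0.$$

Given $t_0\in[0,r)$, define the Newton sequence of $h$, with its steps and errors, by

$$d_n:=\frac{h(t_n)}{p(t_n)},\qquad t_{n+1}:=t_n+d_n,\qquad e_n:=r-t_n.\tag{2.1}$$

**Lemma 2.2.** *The sequence $\{t_n\}$ is well-defined, increases strictly to $r$, and satisfies*

$$d_n-e_{n+1}\ge\frac{p(r)}{p(t_n)}\,e_n\quad\text{for all }n\ge0.\tag{2.2}$$

*If $\beta<b_a$, then $d_n>e_{n+1}$ and*

$$\frac{e_{n+1}}{(d_n-e_{n+1})^2}\le\frac{aL(r)\,p(t_n)}{2p(r)^2}\le\frac{aL(r)}{2p(r)^2}\quad\text{for all }n\ge0.\tag{2.3}$$

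*Proof.* Suppose that $t_n\in[0,r)$. Since $h(t_n)=\int_{t_n}^rp(u)\,du$ and $p$ is concave and strictly decreasing,

$$\frac{p(t_n)+p(r)}2\,e_n\le h(t_n)<p(t_n)\,e_n.\tag{2.4}$$

Divide by $p(t_n)>0$. This gives $0<d_n<e_n$, so $t_n<t_{n+1}<r$. It also gives (2.2), because $2d_n-e_n=d_n-e_{n+1}$. The left side of (2.2) equals $e_n-2e_{n+1}$ as well. Therefore $e_{n+1}\le e_n/2$, so $t_n\to r$, and

$$2e_{n+1}\le\frac{p(t_n)-p(r)}{p(t_n)}\,e_n\le\frac{aL(r)}{p(t_n)}\,e_n^2.$$

If $p(r)>0$, dividing this by the square of (2.2) gives (2.3). □

## 3. Convergence analysis of the extended Newton method.

For $z\in U$ and $0<\rho\le r_a$, the assumption of [6] *associated to $(z,\rho)$* is the following:

$$\begin{aligned}&\bullet\ \ \mathbf B(z,\rho)\subseteq U,\text{ and each }\nabla^2F_j(z)\text{ is positive definite with }\|\nabla^2F_j(z)^{-1}\|\le a;\\&\bullet\ \ \|\nabla^2F_j(y)-\nabla^2F_j(x)\|\le\int_0^{\|y-x\|}L(\|x-z\|+u)\,du\\&\quad\ \text{for all }j\text{, whenever }\|x-z\|+\|y-x\|<\rho.\end{aligned}\tag{3.1}$$

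The second item is the $L$-average Lipschitz condition. The first says that $a\nabla^2F_j(z)\succeq I$. Comparing the Hessians at $x$ and $z$, and using continuity on the boundary, we obtain

$$a\nabla^2F_j(x)\succeq p(\|x-z\|)\,I\quad\text{for all }x\in\mathbf B[z,\rho]\cap U.\tag{3.2}$$

In particular, $s(x)$ is defined on $\mathbf B(z,\rho)$.

### 3.1. Convergence criterion.

The setting of [6, Theorem 3.4] is the case $z=x_0$, $t_0=0$ of the next theorem. In that case $t_1=\beta$, and the criterion reads $\|s(x_0)\|\le\beta\le b_a$.

**Theorem 3.1.** *Let $0<\beta\le b_a$, and let $F$ satisfy (3.1) associated to $(z,r)$. Let $t_0\in[0,r)$, define $\{t_n\}$ by (2.1), and suppose that*

$$\|x_0-z\|\le t_0\quad\text{and}\quad\|s(x_0)\|\le t_1-t_0.\tag{3.3}$$

(i) *The sequence $\{x_n\}$ of Algorithm 1.1 is well-defined, lies in $\mathbf B(z,r)$, and converges to some $\bar x\in\mathbf B[z,r]$. For all $n\ge0$,*

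$$\|x_{n+1}-x_n\|=\|s(x_n)\|\le t_{n+1}-t_n\quad\text{and}\quad\|x_n-\bar x\|\le r-t_n.\tag{3.4}$$

(ii) *If $\beta<b_a$, then the convergence is quadratic. For all $n\ge0$,*

$$\|x_{n+1}-\bar x\|\le\frac{r-t_{n+1}}{(2t_{n+1}-t_n-r)^2}\|x_n-\bar x\|^2\le\frac{aL(r)}{2h'(r)^2}\|x_n-\bar x\|^2.\tag{3.5}$$

(iii) *Suppose that $\bar x\in U$, as is the case if $\mathbf B[z,r]\subseteq U$. Then $\bar x$ is critical and is a Pareto optimum on $\mathbf B[z,r]\cap U$. It is a local Pareto optimum if $\|\bar x-z\|<r_a$, and in particular if $\beta<b_a$.*

*Proof.* (i) Write $s_n:=s(x_n)$ and $q_n:=\|s_n\|/d_n$. We show by induction that $\|x_n-z\|\le t_n$ and $q_n\le1$. For $n=0$ this is (3.3).

Assume it for $n$. Then $\|x_{n+1}-z\|\le\|x_n-z\|+\|s_n\|\le t_{n+1}<r$, so $s_{n+1}$ is defined. For $\tau\in[0,1]$, assumption (3.1), a rescaling of the variable of integration and the monotonicity of $L$ give

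$$\begin{aligned}a\|\nabla^2F_j(x_n+\tau s_n)-\nabla^2F_j(x_n)\|&\le aq_n\int_0^{\tau d_n}L(\|x_n-z\|+q_nu)\,du\\&\le aq_n\int_0^{\tau d_n}L(t_n+u)\,du=q_n\big(p(t_n)-p(t_n+\tau d_n)\big).\end{aligned}$$

Multiply by $\|s_n\|=q_nd_n$ and integrate over $\tau$. Since $d_np(t_n)=h(t_n)$, we get, for every $j$,

$$a\|\nabla F_j(x_{n+1})-\nabla F_j(x_n)-\nabla^2F_j(x_n)s_n\|\le q_n^2\Big(h(t_n)-\int_{t_n}^{t_{n+1}}p(u)\,du\Big)=q_n^2h(t_{n+1}).\tag{3.6}$$

By Lemma 2.1(i) at $x_n$, it follows that

$$a\max_j\nabla F_j(x_{n+1})^Tv\ge-q_n^2\,h(t_{n+1})\,\|v\|\quad\text{for all }v\in\mathbb R^l.\tag{3.7}$$

For $v=s_{n+1}$, the left side is at most $-p(t_{n+1})\|s_{n+1}\|^2$, by (3.2) and Lemma 2.1(ii) at $x_{n+1}$. Hence $\|s_{n+1}\|\le q_n^2d_{n+1}$, that is,

$$q_{n+1}\le q_n^2.\tag{3.8}$$

This closes the induction and shows that $\{q_n\}$ is nonincreasing. Thus $\sum_{k\ge n}\|s_k\|\le q_n\sum_{k\ge n}d_k=q_ne_n$. So $\{x_n\}$ converges to some $\bar x\in\mathbf B[z,r]$, and $\|x_n-\bar x\|\le q_ne_n\le e_n$.

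(ii) By the last estimate and (3.8),

$$\|x_{n+1}-\bar x\|\le q_n^2e_{n+1}\quad\text{and}\quad\|x_n-\bar x\|\ge\|s_n\|-\|x_{n+1}-\bar x\|\ge q_n(d_n-e_{n+1}).$$

By Lemma 2.2, $d_n-e_{n+1}=2t_{n+1}-t_n-r$ is positive. Eliminating $q_n$ and using (2.3) gives (3.5).

(iii) Let $n\to\infty$ in (3.7). Since $h(t_{n+1})\to0$, the point $\bar x$ is critical. Given $y\in U$ with $y\ne\bar x$, we can therefore choose $j$ with $\nabla F_j(\bar x)^T(y-\bar x)\ge0$. By Taylor's formula, $F_j(y)>F_j(\bar x)$, provided that the open segment from $\bar x$ to $y$ lies in $U$ and the Hessians are positive definite on it.

By (3.2), this proviso holds for every $y\in\mathbf B[z,r]\cap U$, because the open segment then lies in $\mathbf B(z,r)$. If $\|\bar x-z\|<r_a$, then (3.2) shows that the Hessians are positive definite at $\bar x$. By continuity, the proviso then holds for every $y$ near $\bar x$. □

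### 3.2. Remarks on the hypotheses.

The two conditions in Theorem 3.1(iii) are absent from [6, Theorem 3.4]. The cubic used for another purpose in [6, Example 4.1] shows that neither can be omitted.

**Example 3.1.** Let $m=l=1$, $a=1$, $L\equiv1$ and $R=3$, so that $r_a=1$ and $b_a=\frac12$. For $0<\beta\le\frac12$, take $z=x_0=0$, $t_0=0$ and

$$F(x):=-\beta x+\tfrac12x^2-\tfrac16x^3.$$

Then $F''(x)=1-x$ and $s(0)=\beta$. Hence all hypotheses of [6, Theorem 3.4] hold for any open $U\supseteq(-r,r)$. Since $F'=-h$ on $[0,R)$, we have $x_n=t_n\to r$.

(a) If $U=(-r,r)$, then the limit is not in $U$.

(b) If $U=\mathbb R$ and $\beta=\frac12$, then $\bar x=1=r_a$ and $F'(x)=-\frac12(1-x)^2$. Thus $F$ is strictly decreasing and has no local Pareto optimum at all.

**Remark 3.1.** The conditions $\beta>0$ and $L>0$ are also used in [6], and they can be relaxed to the nondegenerate case. In Theorem 3.1, positivity of $L$ is needed only for the strict inequality in (2.4). Since $r\ge\beta$, that inequality holds as soon as $L$ is not identically zero on $(0,\beta)$. In the remaining cases $r=\beta$. Then, with $t_0=0$, either the ball $\mathbf B(z,r)$ is empty or the first quotient in (3.5) is $0/0$ for all $n\ge1$.

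**Remark 3.2.** The proof in [6] uses the inequality $\|s(x)\|\le\|\nabla^2F_\lambda(x)^{-1}\|\,\|\nabla F_\lambda(x)\|$ for an arbitrary convex combination $F_\lambda$ of the objectives [6, (2.10)]. This can fail. For $F_1(x)=5x^2-10x$ and $F_2(x)=x^2-4x$ one has $s(0)=\frac32$, whereas $F_\lambda=F_1$ gives the bound $1$. Lemma 2.1(ii) implies the valid substitute $\|s(x)\|\le\|\nabla F_\lambda(x)\|/\mu$, which suffices for that step of [6].

## 4. Applications.

### 4.1. The method with line search.

Fix $\sigma\in(0,1)$. The line-search method [6, Algorithm 3.2] stops if $\theta(x_n)=0$, in which case $s(x_n)=0$ by Lemma 2.1(ii). Otherwise it takes the unit step whenever $x_n+s(x_n)\in U$ and

$$F_j(x_n+s(x_n))\le F_j(x_n)+\sigma\theta(x_n)\quad\text{for all }j.\tag{4.1}$$

An Armijo, Goldstein or Wolfe search is made only if this test fails. For $z=x_0$ and $t_0=0$, the next result gives [6, Theorem 3.5].

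**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, suppose that*

$$aL(r)(t_1-t_0)\le3(1-\sigma)p(r).\tag{4.2}$$

*Then $\beta<b_a$, and every iterate of Algorithm 1.1 satisfies (4.1). Hence the line-search method produces the same iterates.*

*Proof.* Condition (4.2) forces $p(r)>0$. By Lemma 2.2, $d_{n+1}<e_{n+1}\le d_n$, so $\|s_n\|\le d_0$ for all $n$. Taylor's formula with (3.1), then (4.2), and then Lemma 2.1(ii) with $\mu=p(r)/a$ give

$$F_j(x_{n+1})-F_j(x_n)-\theta(x_n)\le\frac{L(r)}6\|s_n\|^3\le(1-\sigma)\frac{p(r)}{2a}\|s_n\|^2\le-(1-\sigma)\theta(x_n).\qquad\square$$

### 4.2. Estimation of the convergence radius.

The last result gives [6, Theorems 3.7 and 3.9].

**Corollary 4.2.** *Let $z$ be a local Pareto optimum, and let $F$ satisfy (3.1) associated to $(z,r_a)$. Put $\xi:=\max_j\|\nabla^2F_j(z)\|$, and suppose that*

$$t_0:=\|x_0-z\|<\frac{b_a}{1+a\xi}.$$

*Then the sequence of Algorithm 1.1 is well-defined and converges quadratically to a local Pareto optimum. The same is true of the line-search method if $t_0=0$, or if (4.2) holds with $\beta:=(1+a\xi)t_0$. The latter condition holds for all sufficiently small $t_0>0$.*

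*Proof.* The point $z$ is critical, since otherwise a small step from $z$ would decrease every objective. If $t_0=0$, then Lemma 2.1(ii) gives $s(z)=0$, and we are done.

Let $t_0>0$ and $\beta:=(1+a\xi)t_0<b_a$. Since $h(t)\ge\beta-t$, we have $t_0<\beta\le r<r_a$. By (3.1), for every $j$,

$$a\|\nabla F_j(x_0)-\nabla F_j(z)\|\le a\xi t_0+a\int_0^{t_0}L(u)(t_0-u)\,du=h(t_0).$$

Criticality of $z$, together with (3.2) and Lemma 2.1(ii), now gives

$$-h(t_0)\|s(x_0)\|\le a\max_j\nabla F_j(x_0)^Ts(x_0)\le-p(t_0)\|s(x_0)\|^2.$$

So (3.3) holds. As $\mathbf B[z,r]\subseteq\mathbf B(z,r_a)\subseteq U$, Theorem 3.1 applies, and so does Corollary 4.1 when (4.2) holds.

Finally, let $t_0\to0$. Then $\beta\to0$, and hence $r\to0$. Since $t_1-t_0<r$ and $L(r)\le L(r_a)$, the left side of (4.2) tends to $0$, while the right side tends to $3(1-\sigma)>0$. □

In this setting, (4.2) is exactly condition (3.41) of [6] at $\tau=t_0$, because the shifted majorizing function used there equals $h(t_0+\cdot)/p(t_0)$.
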